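# FINITE ELEMENT APPROXIMATION OF DIRICHLET CONTROL PROBLEMS FOR THE STATIONARY NAVIER–STOKES EQUATIONS AT ALL REYNOLDS NUMBERS, FOR GENERIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Gunzburger, Hou and Svobodny derived finite element error estimates for Dirichlet control of stationary Navier–Stokes flow, with an $H^1$ control cost, on the hypothesis that the optimality system has a branch of nonsingular solutions. We remove this hypothesis for generic data, at all Reynolds numbers simultaneously. The domain is a Lipschitz polygon or polyhedron, and the given boundary velocity has zero flux through each boundary component. The generic datum is the body force for the drag functional and the desired flow for the $L^4$ tracking functional; it need only be varied in an arbitrarily small ball. Outside a meagre, Gaussian null set of such data, every local minimizer at every viscosity is nonsingular, and the global minimizer is unique except at a locally finite set of viscosities. Quasi-optimal error estimates for stable mixed elements follow at every local minimizer. For global minimizers they are uniform on compact viscosity intervals.*

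## 1. INTRODUCTION

A fluid of viscosity $\nu>0$ occupies a domain $\Omega$ with boundary $\Gamma$. Its velocity $u$ and pressure $p$ satisfy

$$-\nu\Delta u+u\cdot\nabla u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=b+g\ \text{ on }\Gamma. \tag{1.1}$$

The control $g$ has zero net flux and vanishes outside a part $\Gamma_c$ of $\Gamma$. With $D(u)$ the symmetric part of $\nabla u$, one minimizes either the drag functional

$$\mathcal K(u,g)=\nu\int_\Omega|D(u)|^2-\int_\Omega f\cdot u+\frac\nu2\|g\|_{H^1(\Gamma)}^2 \tag{1.2}$$

or the tracking functional

$$\mathcal J(u,g)=\frac14\sum_{j}\int_\Omega(u_j-u_{0,j})^4+\frac\nu2\|g\|_{H^1(\Gamma)}^2 . \tag{1.3}$$

These are the problems of Gunzburger, Hou and Svobodny [13], in the forms from which the optimality systems are derived there (see (2.4) and Section 5 of [13]).

Throughout, $\Omega\subset\mathbb R^d$, $d=2$ or $3$, is a bounded connected Lipschitz polygon or polyhedron, not necessarily convex. The set $\Gamma_c$ is nonempty and relatively open. We assume that $f\in L^2(\Omega)$, that $b\in H^1(\Gamma)$, and that $b$ has zero flux through each component of $\Gamma$. No datum is assumed to be small.

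The main result of [13], Theorem 4.5, is an error estimate that is uniform over a compact interval of Reynolds numbers. It assumes that the solution of the optimality system is nonsingular on the whole interval. A remark in [13, Section 4.3] asserts, without proof, that nonsingularity holds for almost all data and Reynolds numbers. Even this would not verify the hypothesis, which fails if the interval contains a single singular value.

The later error analyses known to us keep a hypothesis of this kind. The abstract theory of [12] assumes a nonsingular branch. For distributed controls, Casas, Mateos and Raymond [5] assume a nonsingular state and a second order sufficient condition, and Fuica and Jork [9] assume a nonsingular state and a growth condition.

We prove that, **for generic data, there is no Reynolds number at which an optimal solution is singular** (Theorems 3.3 and 5.1). The datum that is varied is $f$ for (1.2) and $u_0$ for (1.3). Any given datum can be made generic by a perturbation that is supported in a prescribed ball and is arbitrarily small in a prescribed norm $H^k$. For such data we obtain a quasi-optimal error estimate at every optimal solution and every viscosity. We also identify the global minimizers of the discrete problem on fine meshes, uniformly on compact viscosity intervals (Theorem 4.3). The state equation itself may be singular at the optimum.

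The results have two limitations. They do not decide whether a particular datum, such as $f=0$ in (1.2), is generic. Also, the constants depend on the data and on the viscosity interval, and we do not estimate them as $\nu\to0$.

Genericity for the uncontrolled equations goes back to Foias and Temam [7], [8], whose results do not exclude singular values of $\nu$. For a single finite-dimensional optimization problem, generic nondegeneracy is due to Spingarn and Rockafellar [21]. The principle behind our theorem is that a generic one-parameter family degenerates only at folds, and a fold is not a minimum. It is known in other settings:

- Jongen, Jonker and Twilt [16] treat nonlinear programs, perturbing all the defining functions.
- Agostiniani, Rossi and Savaré [1] obtain generic folds for functionals in infinite dimensions, adding both a linear and a quadratic form.
- Bressan, Mazzola and Nguyen [3] show that conjugate points have codimension two in the control of ordinary differential equations, perturbing the terminal cost.

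In these works the perturbation changes the Hessian directly. In the drag problem, $f$ does not appear in the Hessian. It also enters the cost and the constraint together, so that even first order transversality is not automatic. The main new step is Proposition 3.2, which excludes the resulting obstructions. Its proof uses Henry's method of rapidly oscillating perturbations [14].

Section 2 sets up the optimality system for (1.2). Section 3 proves nonsingularity, and Section 4 derives the error estimates. Section 5 treats (1.3).

### 1.1. Notation

Scalar and vector spaces are denoted alike. We write $\|\cdot\|_s$ and $\|\cdot\|_{s,\Gamma}$ for the norms of $H^s(\Omega)$ and $H^s(\Gamma)$, and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. The space $L^2_0$ consists of the functions with zero mean. Set

$$a(u,v)=2\int_\Omega D(u):D(v),\qquad c(u,v,\psi)=\int_\Omega(u\cdot\nabla v)\cdot\psi,\qquad c_s(u,v,\psi)=c(u,v,\psi)+c(v,u,\psi).$$

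Since $H^1\subset L^4$ compactly, $c$ is weakly sequentially continuous on $H^1(\Omega)$, jointly in its three arguments. For solenoidal $u,v\in H^1$ and $\psi\in H_0^1$,

$$c_s(u,v,\psi)=-2(D(\psi)u,v). \tag{1.4}$$

Let $W$ be the closure in $H^1(\Gamma)$ of the Lipschitz fields with compact support in $\Gamma_c$, and let

$$X=\{v\in H^1(\Omega):\operatorname{div}v=0,\ v|_\Gamma\in W\},\qquad V=X\cap H_0^1(\Omega),\qquad Y=X\times V .$$

By Korn's inequality, $X$ is a Hilbert space for $\langle v,w\rangle_X=a(v,w)+(v,w)_{1,\Gamma}$.

The sign $\equiv$ means equality up to a gradient. We use two standard facts about a solenoidal $H^1$ field $v$ with $\Delta v\equiv\Phi$; see [10, Chapter IV].

- If $\Phi\in L^q_{loc}$, $1<q<\infty$, then $v\in W^{2,q}_{loc}$, with a bound in terms of local $L^q$ and $H^1$ norms of $\Phi$ and $v$.
- If $\Phi\in W^{-1,3}(\Omega)$ and $v|_\Gamma\in W^{2/3,3}(\Gamma)$, then $v$ is of class $W^{1,3}$ locally in $\Omega$ and up to the interior of each face.

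## 2. THE OPTIMIZATION PROBLEM AND THE OPTIMALITY SYSTEM

Fix a solenoidal $u_b\in H^1(\Omega)$ with trace $b$, and put $U=u_b+X$. Each $u\in U$ determines $g=u|_\Gamma-b$, so we may write $\mathcal K(u)$. Define

$$\langle A_\nu(u),\psi\rangle=\nu a(u,\psi)+c(u,u,\psi).$$

A field $u\in U$ is *admissible* if $A_\nu(u)=f$ in $V^*$. Under our flux condition, the Leray–Hopf theorem gives an admissible field with $g=0$ for every $\nu>0$ [11, Chapter IV].

As in [13], an *optimal solution* is a local minimizer of $\mathcal K$ among admissible fields, in the topology of $X$. It is *global* if it minimizes $\mathcal K$ over all of them.

### 2.1. Surjectivity of the linearized constraint

Surjectivity is the subject of [13, Lemma 3.2]. We give a different proof, by unique continuation. For bounded coefficients, unique continuation is due to Fabre and Lebeau [6]. Here $u$ need not be bounded near $\Gamma$, so we include the required variant. It uses the vorticity reduction employed, for example, in [17].

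We quote the following case of the Carleman estimate of Imanuvilov and Puel [15]. Let $\bar x\in\mathbb R^d$, $\ell>0$ and $\varphi=\exp(\kappa(\ell^2-|x-\bar x|^2))$, with $\kappa$ fixed and large. Put

$$N_s(q)=\sum_{|\beta|\le s}\tau^{s-|\beta|}\|e^{\tau\varphi}\partial^\beta q\|_{L^2}.$$

Suppose that $q\in H^1$ and $q_0,\dots,q_d\in L^2$ have compact support in the shell $\ell/4<|x-\bar x|<\ell$, and that $\Delta q=q_0+\sum_{l\ge1}\partial_lq_l$. Then, for large $\tau$,

$$N_1(q)\le C\tau^{-1/2}N_0(q_0)+C\tau^{1/2}\sum_{l\ge1}N_0(q_l). \tag{2.1}$$

If $q\in H^2$, applying this to $q$ and to its derivatives gives

$$N_2(q)\le C\tau^{1/2}N_0(\Delta q). \tag{2.2}$$

**LEMMA 2.1:** *Let $O\subset\mathbb R^d$ be open and connected, let $u\in W^{1,3}_{loc}(O)$, and let $v\in H^1_{loc}(O)$ be solenoidal. Suppose that*

$$-\nu\Delta v+u\cdot\nabla v+v\cdot\nabla u\equiv0\qquad\text{or}\qquad-\nu\Delta v-2D(v)u\equiv0 .$$

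*If $v$ vanishes on a nonempty open set, then $v=0$.*

*Proof:* Let $R_{il}=\partial_lv_i-\partial_iv_l$. We have $u\cdot\nabla v=Ru+(\nabla v)^Tu$ and $(\nabla v)^Tu\equiv-(\nabla u)^Tv$. Hence either equation has the form

$$-\nu\Delta v\equiv\Phi,\qquad|\Phi|\le C(|u||R|+|\nabla u||v|).$$

Since $\Phi\in L^{3/2}_{loc}$, we get $v\in W^{1,3}_{loc}$. Then $\Phi\in L^2_{loc}$ and $v\in H^2_{loc}$. Moreover,

$$\nu\Delta R_{il}=\partial_i\Phi_l-\partial_l\Phi_i,\qquad\Delta v_i=\sum_l\partial_lR_{il}.$$

Suppose that $v\ne0$. There is then a ball $B\Subset O$ on which $v=0$ and whose boundary contains a point $x^0\in\operatorname{supp}v$. Let $\ell$ be its radius, and let $\bar x$ be the midpoint of its centre and $x^0$. Then $\varphi<\varphi(x^0)$ on $\operatorname{supp}v\setminus\{x^0\}$.

Take a cut-off function $\chi$, equal to one near $x^0$ and supported in a small ball $B'\Subset O$ about $x^0$ inside the shell. Apply (2.1) to $\chi R$ and (2.2) to $\chi v$. The terms containing derivatives of $\chi$ are $L^2$ functions supported where $\varphi\le\varphi(x^0)-\gamma$, for some $\gamma>0$. Thus

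$$M:=\tau^{-1/2}N_1(\chi R)+\tau^{-1}N_2(\chi v)\le CN_0(\chi\Phi)+C_\chi e^{\tau(\varphi(x^0)-\gamma)},$$

with $C$ independent of $B'$.

Sobolev's inequality and interpolation give $\|e^{\tau\varphi}q\|_{L^6}\le CN_1(q)\le C\tau^{-1}N_2(q)$ and $\|e^{\tau\varphi}q\|_{L^3}\le C\tau^{-1/2}N_1(q)$. Therefore

$$N_0(\chi\Phi)\le C\big(\|u\|_{L^6(B')}+\|\nabla u\|_{L^3(B')}\big)M .$$

If $B'$ is small enough, this term is absorbed. Letting $\tau\to\infty$, we find that $v=0$ near $x^0$, a contradiction. ∎

**LEMMA 2.2:** *At every admissible $u$, the derivative $A_\nu'(u):X\to V^*$ is onto.*

*Proof:* The restriction to $V$ is Fredholm, so the range is closed. Let $\eta\in V$ annihilate the range. By (1.4),

$$\nu a(v,\eta)-2(D(\eta)u,v)=0\qquad\forall v\in X.$$

Choose a small ball $B$, centred at a point of $\Gamma_c$ interior to a face, such that $B\cap\Omega$ is a half-ball and $\bar B\cap\Gamma\subset\Gamma_c$. We have $f-\operatorname{div}(u\otimes u)\in W^{-1,3}$ and $H^1(\Gamma)\subset W^{2/3,3}(\Gamma)$. Hence $u$, extended by even reflection, lies in $W^{1,3}_{loc}(\Omega\cup B)$.

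Extend $\eta$ by zero. Solenoidal test fields on $\Omega\cup B$ restrict to elements of $X$, so $-\nu\Delta\eta-2D(\eta)u\equiv0$ in $\Omega\cup B$. Lemma 2.1 gives $\eta=0$. ∎

### 2.2. The optimality system

For $\Psi=(u,\mu)\in U\times V$, let

$$L(\nu,\Psi)=\mathcal K(u)-\langle A_\nu(u)-f,\mu\rangle .$$

Denote its first three derivatives with respect to $\Psi$ by $F$, $H$ and $T$. We regard $F$, $H\xi$ and $T(\xi,\xi)$ as elements of $Y^*$. For $\xi=(w,\eta)\in Y$, their values at $(v,\psi)\in Y$ are

$$\begin{aligned}
F&:\quad\nu a(u-\mu,v)+\nu(g,v)_{1,\Gamma}-c_s(u,v,\mu)-\nu a(u,\psi)-c(u,u,\psi)+(f,\psi-v),\\
H\xi&:\quad\nu\big[\langle w,v\rangle_X-a(v,\eta)-a(w,\psi)\big]-c_s(w,v,\mu)-c_s(u,v,\eta)-c_s(u,w,\psi),\\
T(\xi,\xi)&:\quad-2c_s(w,v,\eta)-2c(w,w,\psi).
\end{aligned}\tag{2.3}$$

The *optimality system* is $F=0$, and a *solution* will always mean a solution of this system. It is the system of [13] after elimination of the multipliers of the linear constraints. A solution is *nonsingular* if $H:Y\to Y^*$ is an isomorphism.

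Let $H_0$ be the part of $H$ given by the term with square brackets. Decompose $X=V\oplus V^\perp$. Then $H_0/\nu$ acts as the identity on $V^\perp$ and as $\begin{pmatrix}1&-1\\-1&0\end{pmatrix}$ on $V\times V$, so it is invertible. The remaining terms are compact. Hence $H$ is symmetric and Fredholm of index zero. By Lemma 2.2, at any solution,

$$(0,\eta)\in\ker H\quad\Longrightarrow\quad\eta=0. \tag{2.4}$$

**PROPOSITION 2.3:** *Every optimal solution $u$ has a unique multiplier $\mu$ with $F(u,\mu)=0$. Global optimal solutions exist for every $\nu>0$. If $\Lambda\subset(0,\infty)$ is compact, the set of pairs $(\nu,\Psi)$ with $\nu\in\Lambda$ and $\Psi$ a global optimal solution is compact.*

*Proof:* The first assertion follows from Lemma 2.2. The second follows, as in [13], because $\mathcal K$ is coercive and weakly lower semicontinuous and the admissible set is weakly sequentially closed.

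Let $\nu_n\to\nu$ in $\Lambda$, and let $u_n$ be global at $\nu_n$. By Lemma 2.2 and the implicit function theorem, a global optimal solution at $\nu$ is a limit of fields admissible at $\nu_n$. Thus the upper limit of the costs of $u_n$ is at most the minimum at $\nu$.

A subsequence of $u_n$ therefore converges weakly. Its limit $u$ is admissible and global, and the costs converge. This gives convergence of $a(u_n,u_n)+\|g_n\|^2_{1,\Gamma}$, so $u_n\to u$ strongly. Finally, the adjoints of $A'_{\nu_n}(u_n)$ converge in norm to an operator that is bounded below, so the multipliers converge. ∎

**LEMMA 2.4:** *At an optimal solution, $T(\xi,\xi,\xi)=0$ for every $\xi\in\ker H$.*

*Proof:* If $\xi=(w,\eta)\in\ker H$, then $A_\nu'(u)w=0$. By Lemma 2.2 there is a smooth admissible curve $u(t)=u+tw+O(t^2)$. Put $\delta=(u(t)-u,t\eta)=t\xi+O(t^2)$. Since $H(\delta,\delta)=H(\delta-t\xi,\delta-t\xi)=O(t^4)$,

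$$\mathcal K(u(t))-\mathcal K(u)=L(\nu,\Psi+\delta)-L(\nu,\Psi)=\tfrac16t^3\,T(\xi,\xi,\xi)+O(t^4).$$

The left side is nonnegative for small $t$ of either sign. ∎

## 3. NONSINGULARITY OF OPTIMAL SOLUTIONS

### 3.1. Negligible sets of data

Fix $f_*\in L^2(\Omega)$ and an open ball $\omega\Subset\Omega$. Let $P$ be a separable Hilbert space that contains $C_c^\infty(\omega)$ and is continuously embedded in $L^2(\Omega)$. Examples are $H^k(\Omega)$ and $H_0^k(\omega)$, $k\ge0$. We take

$$f=f_*+\pi,\qquad\pi\in P .$$

Call a subset of $P$ *negligible* if, for every dense linear subspace $P_0\subset P$, it can be covered by countably many closed sets with the following property: for some finite-dimensional subspace $E\subset P_0$, $E\neq\{0\}$, the closed set meets every translate of $E$ in a Lebesgue null set.

Countable unions of negligible sets are negligible. A negligible set is meagre, so its complement is dense. It is also null for every nondegenerate Gaussian measure on $P$. Indeed, if $P_0$ is the Cameron–Martin space, the conditional measures on the translates of $E$ have densities [2].

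The next lemma combines the transversality arguments of Smale [20] and Henry [14, Chapter 5].

**LEMMA 3.1:** *Let $\mathcal Y,\mathcal Z$ be separable Hilbert spaces, and let $G(y,\pi)$ be a $C^\infty$ map from an open subset of $\mathcal Y\times P$ to $\mathcal Z$. Suppose that, at every zero, $G_y$ has closed range and finite-dimensional kernel. Call a zero exceptional if*

*(a) the full derivative $DG$ is onto but $G_y$ is not, or*

*(b) the image of $G_\pi$ in $\mathcal Z/\operatorname{range}G_y$ is infinite-dimensional.*

*Then the parameters $\pi$ of the exceptional zeros form a negligible set.*

*Proof:* Fix $P_0$. By separability it suffices to work near one exceptional zero. Split $\mathcal Y=\mathcal Y_0\oplus\mathcal Y_1$, where $\mathcal Y_0=\ker G_y$.

Choose a finite-dimensional $E\subset P_0$ that $G_\pi$ maps injectively into the quotient. In case (b), take $\dim E=\dim\mathcal Y_0+1$. Otherwise (a) holds and the quotient is finite-dimensional; then take $E$ to be mapped onto it. Both choices are possible because $P_0$ is dense. Write $\pi=e+\pi'$ with $e\in E$ and $\pi'\in E^\perp$.

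The derivative of $G$ in $(y_1,e)$ is injective with closed range. Project $G$ onto that range and apply the implicit function theorem. The nearby zeros lie on a smooth graph over $(y_0,\pi')$, on which $e=\Theta(y_0,\pi')$.

In case (b), $\Theta_{y_0}$ is nowhere onto $E$. In the other case the graph is exactly the zero set. There $G_y$ is onto precisely when $\ker DG$ projects onto $P$, that is, when $\Theta_{y_0}$ is onto. In both cases the parameters of the nearby exceptional zeros lie in

$$\{\pi'+\Theta(y_0,\pi'):\ \Theta_{y_0}(y_0,\pi')\text{ is not onto}\},$$

where $y_0$ and $\pi'$ range over small closed balls. This set is closed, because the first ball is compact. Its intersection with each $\pi'+E$ is null by Sard's theorem. ∎

### 3.2. An overdetermined system

**PROPOSITION 3.2:** *For all $\pi$ outside a negligible set, the following hold for every $\nu>0$.*

*(N1) At no solution is there a pair $(\xi,\alpha)\in Y\times Y$, $(\xi,\alpha)\ne0$, with*

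$$H\xi=0,\qquad H\alpha+T(\xi,\xi)=0,\qquad\partial_\pi\big[\langle F,\alpha\rangle+H(\xi,\xi)\big]=0 .$$

*(N2) The partial derivative $L_\pi\in P^*$ takes different values at different solutions.*

*Proof:* **Step 1: reduction to one system.** Write $\xi=(w,\eta)$ and $\alpha=(z,\zeta)$. For the unknown $y=(\nu,\sigma,\Psi,\xi,\alpha)$, with $\nu>0$, $\sigma\in\mathbb R$ and $(\xi,\alpha)\ne0$, consider

$$F+\sigma T(\alpha,\alpha)=0,\qquad H\xi=0,\qquad H\alpha+T(\xi,\xi)=0,\qquad(z-\zeta)|_\omega=0. \tag{3.1}$$

By (2.3), a violation of (N1) gives a solution of (3.1) with $\sigma=0$.

Suppose that $\Psi_1\ne\Psi_2$ violate (N2). Since $L_\pi=(\mu-u,\cdot)$, the difference $\alpha=\Psi_1-\Psi_2$ satisfies $z=\zeta$ in $\omega$. At the midpoint $\Psi$,

$$0=F(\Psi\pm\tfrac12\alpha)=F(\Psi)\pm\tfrac12H(\Psi)\alpha+\tfrac18T(\alpha,\alpha).$$

So (3.1) holds with $\xi=0$ and $\sigma=1/8$. It is therefore enough to show that (3.1) is solvable only for a negligible set of $\pi$.

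Let $G^1$ be the map defined by the left sides of (3.1), with values in $(Y^*)^3\times L^2(\omega)$. Let $G^2$ be $G^1$ with the additional component $(u\cdot z+|w|^2)|_\omega\in L^2(\omega)$. Both maps are polynomial. The derivative of their first three components in $(\Psi,\xi,\alpha)$ is a compact perturbation of $\operatorname{diag}(H_0,H_0,H_0)$. Thus both satisfy the hypothesis of Lemma 3.1. We prove two claims:

1. A zero of $G^1$ that is not of type (b) is a zero of $G^2$.
2. Every zero of $G^2$ is of type (b).

Together with Lemma 3.1, they give the proposition.

**Step 2: the equations in $\omega$.** Test (3.1) with solenoidal fields supported in $\omega$. Using (1.4), $\zeta=z$ and $2D(z)z\equiv z\cdot\nabla z$, we obtain

$$\begin{aligned}
-\nu\Delta u+u\cdot\nabla u+2\sigma z\cdot\nabla z&\equiv f,&&(3.2)\\
-\nu\Delta\mu-2D(\mu)u+u\cdot\nabla u&\equiv0,&&(3.3)\\
-\nu\Delta w+u\cdot\nabla w+w\cdot\nabla u&\equiv0,&&(3.4)\\
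-\nu\Delta\eta-2D(\eta)u-2D(\mu)w+u\cdot\nabla w+w\cdot\nabla u&\equiv0,&&(3.5)\\
-\nu\Delta z+u\cdot\nabla z+z\cdot\nabla u+2w\cdot\nabla w&\equiv0,&&(3.6)\\
D(z)u+D(\mu)z+2D(\eta)w&\equiv0.&&(3.7)
\end{aligned}$$

Here (3.2) has been used to simplify (3.3), and (3.4) to simplify (3.5). In (3.7) the viscous terms have cancelled because $\zeta=z$. Equations (3.2), (3.4) and (3.6) hold in all of $\Omega$.

All the products lie in $L^{3/2}$, so the five fields are in $W^{2,3/2}_{loc}\subset W^{1,3}_{loc}$. The products then lie in $L^2_{loc}$, and the fields in $H^2_{loc}$. One more application of interior regularity to (3.3)–(3.6) gives

$$u\in H^2_{loc}(\omega)\subset W^{1,6}_{loc}\cap C^0,\qquad\mu,w,\eta,z\in W^{2,6}_{loc}(\omega)\subset C^1. \tag{3.8}$$

**Step 3: oscillating variations.** Consider a zero of $G=G^1$ or $G^2$ that is not of type (b). Complexify the linearized equations. Fix $j\ne k$ and $\chi\in C_c^\infty(\omega)$. With $e_1,\dots,e_d$ the coordinate vectors, set

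$$v_n=(in)^{-2}(e_k\partial_j-e_j\partial_k)\big(\chi e^{inx_j}\big).$$

These fields are solenoidal and bounded in $H^1$, and $\partial_jv_n=\chi e^{inx_j}e_k+O(1/n)$. In particular, $G_\pi(-\nu\Delta v_n)$ is bounded.

The image of $C_c^\infty(\omega)$ under $G_\pi$ is finite-dimensional modulo the range of $G_y$. Hence there is a bounded sequence $\varrho_n$, in a fixed finite-dimensional subspace of $C_c^\infty(\omega)$, such that $G_\pi(-\nu\Delta v_n+\varrho_n)$ belongs to that range. Since the range is closed, there is a bounded sequence $\dot y_n$ with

$$G_y\dot y_n+G_\pi(-\nu\Delta v_n+\varrho_n)=0. \tag{3.9}$$

Denote its components by $\dot\nu,\dot\sigma,\dot u,\dot\mu,\dots$, omitting $n$. They satisfy $\dot z=\dot\zeta$ in $\omega$, and hence the linearizations of (3.2)–(3.7). By (3.8), the lower order terms in the linearizations of (3.2)–(3.6) are bounded in $L^2_{loc}$. Interior regularity shows that

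$$\dot u-v_n,\ \dot\mu,\ \dot w,\ \dot\eta,\ \dot z\quad\text{are bounded in }H^2_{loc}(\omega). \tag{3.10}$$

For a sequence $q_n$ bounded in $L^2_{loc}(\omega)$, let $[q]$ be the weak limit of $e^{-inx_j}q_n$. We pass to a subsequence along which all the limits used below exist. They obey these rules.

- If $q_n$ is precompact in $L^2_{loc}$, then $[q]=0$, by the Riemann–Lebesgue lemma.
- A fixed locally bounded factor can be taken out of the bracket.
- If $q_n$ is bounded in $H^1_{loc}$ and $l\ne j$, then $[\partial_lq]=\partial_l[q]=0$.

By the last rule, a sequence of gradients bounded in $L^2_{loc}$ has a $k$-th component whose bracket vanishes.

By (3.10), $[\partial_j\dot u]=\chi e_k$. In the linearizations of (3.3), (3.5) and (3.6), the terms involving $\nabla\dot u$ are $u\cdot\nabla\dot u$, $w\cdot\nabla\dot u$ and $z\cdot\nabla\dot u$, respectively. All other lower order terms are precompact in $L^2_{loc}$, by (3.8), (3.10) and the compact embedding of $H^1$ in $L^3$. Taking brackets of the $k$-th components gives

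$$\nu[\partial_j^2\dot\mu_k]=u_j\chi,\qquad\nu[\partial_j^2\dot\eta_k]=w_j\chi,\qquad\nu[\partial_j^2\dot z_k]=z_j\chi. \tag{3.11}$$

No summation over repeated indices is intended. Second derivatives of $\dot\mu,\dot\eta,\dot z$ other than $\partial_j^2$ have bracket zero.

**Step 4: proof of the first claim.** The linearization of (3.7) says that

$$Q=D(z)\dot u+D(\dot z)u+D(\dot\mu)z+2D(\dot\eta)w+D(\mu)\dot z+2D(\eta)\dot w$$

is a gradient. It is bounded in $H^1_{loc}$, so $[\partial_jQ_k]=[\partial_kQ_j]=0$.

In $\partial_jQ_k$, the terms in which $\partial_j$ falls on an undotted factor are precompact in $L^2_{loc}$. So are the derivatives of the last two summands. By (3.11), what remains is

$$\begin{aligned}
0&=\chi\,\partial_kz_k+\tfrac12u_j[\partial_j^2\dot z_k]+\tfrac12z_j[\partial_j^2\dot\mu_k]+w_j[\partial_j^2\dot\eta_k]\\
&=\chi\Big(\partial_kz_k+\frac{u_jz_j+w_j^2}{\nu}\Big).
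\end{aligned}$$

This holds for every $\chi$ and all $j\ne k$. Summing over these pairs and using $\operatorname{div}z=0$, we find

$$u\cdot z+|w|^2=0\quad\text{in }\omega. \tag{3.12}$$

This proves the first claim.

**Step 5: proof of the second claim.** Suppose that a zero of $G^2$ is not of type (b). Then (3.9) also contains the equation

$$z\cdot\dot u+u\cdot\dot z+2w\cdot\dot w=0\quad\text{in }\omega .$$

Apply $\partial_j$ and take brackets. Only $z\cdot\partial_j\dot u$ contributes, so $z_k\chi=0$. As $k$ and $\chi$ are arbitrary, $z=0$ in $\omega$. By (3.12), also $w=0$ in $\omega$.

Equation (3.2) gives $u\in W^{1,3}_{loc}(\Omega)$. Lemma 2.1, applied to (3.4), yields $w=0$ in $\Omega$. Applied next to (3.6), it yields $z=0$ in $\Omega$. Now $T(\xi,\xi)=T(\alpha,\alpha)=0$. Thus $\Psi$ is a solution and $\xi,\alpha\in\ker H$. By (2.4), $\xi=\alpha=0$, a contradiction. ∎

### 3.3. Nonsingularity at all Reynolds numbers

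**THEOREM 3.3:** *There is a negligible set $\mathcal N\subset P$ such that, for $\pi\notin\mathcal N$, the following hold for every $\nu>0$.*

*(i) At every singular solution, $\ker H$ is spanned by one vector $\xi$, and $\langle F_\nu,\xi\rangle\ne0$ and $T(\xi,\xi,\xi)\ne0$.*

*(ii) Every optimal solution is nonsingular.*

*(iii) Two distinct nonsingular solutions with the same cost have different values of $L_\nu$.*

*Proof:* We apply Lemma 3.1 to three maps, each of which has $\nu$ among its unknowns and a Fredholm derivative $G_y$. Let $\mathcal N$ be the union of the three resulting sets and the set of Proposition 3.2. For $\pi\notin\mathcal N$, surjectivity of $DG$ at a zero of one of these maps implies surjectivity of $G_y$.

First take $G=F$ and $y=(\nu,\Psi)$. An element $\alpha$ annihilating the range of $DG$ satisfies $H\alpha=0$ and $\partial_\pi\langle F,\alpha\rangle=0$. It vanishes by (N1) with $\xi=0$. So $(F_\nu,H)$ is onto at every solution. At a singular solution, $\ker H$ is therefore spanned by one unit vector $\xi$, and $\langle F_\nu,\xi\rangle\ne0$.

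Next take the extended system of Moore and Spence [18],

$$G=(F,\ H\xi,\ \|\xi\|_Y^2-1),\qquad y=(\nu,\Psi,\xi).$$

Let $(\alpha,\beta,\gamma)\in Y\times Y\times\mathbb R$ annihilate the range of $DG$ at a zero. Varying $\xi$ in its own direction gives $\gamma=0$. Arbitrary variations of $\xi$ then give $H\beta=0$, so $\beta=t\xi$. Variations of $\Psi$ and $\pi$ give

$$H\alpha+tT(\xi,\xi)=0,\qquad\partial_\pi\big[\langle F,\alpha\rangle+tH(\xi,\xi)\big]=0.$$

If $t\ne0$, the pair $(\xi,\alpha/t)$ contradicts (N1). So $t=0$, and (N1) applied to $(0,\alpha)$ gives $\alpha=0$. Hence $G_y$ is onto. Its index is zero, so it is injective.

If $T(\xi,\xi,\xi)$ vanished, we could solve $H\xi'=-T(\xi,\xi)$ with $\xi'\perp\xi$. Then $(0,\xi,\xi')$ would lie in $\ker G_y$. This proves (i), and (ii) follows from Lemma 2.4.

Finally, on the open set $\Psi_1\ne\Psi_2$, take

$$G=\big(F(\Psi_1),\ F(\Psi_2),\ L(\nu,\Psi_1)-L(\nu,\Psi_2)\big),\qquad y=(\nu,\Psi_1,\Psi_2).$$

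At a zero, the last component has vanishing derivatives in $\Psi_1$ and $\Psi_2$. If both solutions are nonsingular, (N2) shows that $DG$ is onto. So $G_y$ is onto, and the last component must have a nonzero derivative in $\nu$. This is (iii). ∎

**COROLLARY 3.4:** *Let $\pi\notin\mathcal N$ and $\nu_0>0$. There are finitely many global optimal solutions $\Psi_1,\dots,\Psi_N$ at $\nu_0$. On a compact interval $I$ centred at $\nu_0$, they extend to smooth branches $\Psi_i(\nu)$ of nonsingular solutions, which contain every global optimal solution with $\nu\in I$. For some $c_0>0$, their costs satisfy*

$$|\mathcal K_i(\nu)-\mathcal K_l(\nu)|\ge c_0|\nu-\nu_0|,\qquad i\ne l,\quad\nu\in I. \tag{3.13}$$

*In particular, the set $\Sigma$ of viscosities with more than one global optimal solution is locally finite in $(0,\infty)$.*

*Proof:* The global optimal solutions at $\nu_0$ form a compact set by Proposition 2.3, and they are isolated by Theorem 3.3(ii). The implicit function theorem gives the branches and their local uniqueness. By Proposition 2.3 again, they contain all global optimal solutions for nearby $\nu$. Since $\mathcal K_i'(\nu_0)=L_\nu(\nu_0,\Psi_i)$, Theorem 3.3(iii) gives (3.13). ∎

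## 4. FINITE ELEMENT APPROXIMATIONS

### 4.1. Finite element discretizations

Let $M^h\subset H^1(\Omega)$ and $S^h\subset L_0^2(\Omega)$ be finite-dimensional velocity and pressure spaces. Put $M_0^h=M^h\cap H_0^1$ and $W^h=M^h|_\Gamma\cap W$, and let $b^h\in M^h|_\Gamma$. We assume:

- **(A1)** The pair $(M_0^h,S^h)$ satisfies the inf-sup condition uniformly in $h$.
- **(A2)** As $h\to0$, every element of $H^1(\Omega)$, $L_0^2(\Omega)$ or $W$ is a limit of elements of $M^h$, $S^h$ or $W^h$, respectively, and $\|b-b^h\|_{1/2,\Gamma}\to0$.
- **(A3)** Every $k\in M^h|_\Gamma$ has an extension $v\in M^h$ with $\|v\|_1\le C\|k\|_{1/2,\Gamma}$.

The usual stable conforming pairs satisfy these conditions on shape-regular meshes fitted to a Lipschitz polygonal $\Gamma_c$; see [11], and [19] for (A3).

From now on we list the control as a separate component. Thus $\Psi=(u,g,\mu)$ lies in $\mathbb Y=H^1(\Omega)\times W\times H_0^1(\Omega)$, whose norm is written $\|\cdot\|$. The formula for $L$ defines a polynomial on all of $\mathbb Y$, and $Y$ is a closed subspace.

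Call $v\in M^h$ *discretely solenoidal* if $(q,\operatorname{div}v)=0$ for all $q\in S^h$. Let $V^h$ be the space of such fields in $M_0^h$, and let

$$X^h=\Big\{(v,k)\in M^h\times W^h:\ v\text{ discretely solenoidal},\ v|_\Gamma=k,\ \int_\Gamma k\cdot n=0\Big\}.$$

Define $U^h$ in the same way, with $v|_\Gamma=b^h+k$, and put $Y^h=X^h\times V^h$.

The *discrete problem* is to minimize $\mathcal K(u^h,g^h)$ over $U^h$, subject to $A_\nu(u^h)=f$ on $V^h$. Its optimality system is

$$\Psi^h\in U^h\times V^h,\qquad F(\Psi^h)=0\ \text{ on }Y^h. \tag{4.1}$$

When $b^h$ is the $L^2(\Gamma)$ projection of $b$, this is the system (4.7)–(4.14) of [13], with the multipliers of the linear constraints eliminated.

The divergence maps $H_0^1$ onto $L_0^2$. Hence, for each solution $\Psi$, there are unique $p,r\in L_0^2$ such that

$$\langle F(\Psi),(v,k,\psi)\rangle=-(r,\operatorname{div}v)-(p,\operatorname{div}\psi) \tag{4.2}$$

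for all $(v,k,\psi)\in\mathbb Y$ with $v|_\Gamma=k$ and $\int_\Gamma k\cdot n=0$. Here $p$ is the pressure, and $p+r$ is the adjoint pressure of [13]. By (A1), the discrete version of (4.2) defines $p^h,r^h\in S^h$.

The best approximation error is

$$\begin{aligned}\varepsilon_h(\Psi)={}&\operatorname{dist}_{H^1}(u,M^h)+\operatorname{dist}_{H^1}(\mu,M^h)+\operatorname{dist}_{H^1(\Gamma)}(g,W^h)\\&+\operatorname{dist}_{L^2}(p,S^h)+\operatorname{dist}_{L^2}(r,S^h)+\|b-b^h\|_{1/2,\Gamma}.\end{aligned}$$

By (A2), it tends to zero uniformly on compact sets of solutions.

### 4.2. Approximation of nonsingular solutions

This subsection follows the method of Brezzi, Rappaz and Raviart [4], as does [13]. We give the details because we assume neither convexity of $\Omega$ nor extra regularity.

**LEMMA 4.1:** *Every solution satisfies $\operatorname{dist}(\Psi,U^h\times V^h)\le C\varepsilon_h(\Psi)$ for small $h$. Every element of $Y$ is a limit of elements of $Y^h$. Weak limits, as $h\to0$, of elements of $Y^h$ or $U^h$ belong to $Y$ or $U$, respectively.*

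*Proof:* Fix $k_0\in W$ with unit flux, and $k_0^h\in W^h$ converging to it. Subtract a multiple of $k_0^h$ from the best approximation of $g$ to obtain $k^h$ with zero flux. Use (A3) to correct the best approximation of $u$ so that its trace is $b^h+k^h$. Then use (A1) to make it discretely solenoidal by adding an element of $M_0^h$. Each correction is bounded by $C\varepsilon_h(\Psi)$. The same construction applies to $\mu$ and to elements of $Y$.

By (A2), a weak limit of discretely solenoidal fields has constant divergence. In the cases considered its flux is zero, so the constant vanishes. The trace conditions pass to weak limits. ∎

**PROPOSITION 4.2:** *Assume (A1)–(A3). Let $\mathcal C$ be a compact set of pairs $(\nu,\Psi)$, with $\nu>0$ and $\Psi$ a nonsingular solution. There are $\rho,h_0,C>0$ such that, for $h\le h_0$ and $(\nu,\Psi)\in\mathcal C$, the system (4.1) has exactly one solution with $\|\Psi^h-\Psi\|\le\rho$. It satisfies*

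$$\|u-u^h\|_1+\|g-g^h\|_{1,\Gamma}+\|\mu-\mu^h\|_1+\|p-p^h\|_0+\|r-r^h\|_0\le C\varepsilon_h(\Psi), \tag{4.3}$$

$$|\mathcal K(u,g)-\mathcal K(u^h,g^h)|\le C\big(\varepsilon_h(\Psi)^2+\|b-b^h\|_{1/2,\Gamma}\big). \tag{4.4}$$

*Proof:* We first show that, for some $c_1>0$, uniformly on $\mathcal C$ and for small $h$,

$$\|H(\Psi)\xi\|_{(Y^h)^*}\ge c_1\|\xi\|\qquad\forall\xi\in Y^h. \tag{4.5}$$

For $H_0$ in place of $H$, this follows from the orthogonal decomposition of Section 2.2, applied to $V^h\subset X^h$.

If (4.5) fails, there are $h_n\to0$, points of $\mathcal C$ converging to some $(\nu,\Psi)$, and unit vectors $\xi_n\in Y^{h_n}$ for which the left side tends to zero. By Lemma 4.1, every weak limit of $\xi_n$ lies in $Y$ and in $\ker H(\Psi)$. So $\xi_n\rightharpoonup0$. The compact terms of $H\xi_n$ then tend to zero in norm, contradicting the estimate for $H_0$.

On $Y^h$ we may subtract arbitrary elements of $S^h$ from $p$ and $r$ in (4.2). Hence the approximation $\tilde\Psi$ of Lemma 4.1 satisfies $\|F(\tilde\Psi)\|_{(Y^h)^*}\le C\varepsilon_h(\Psi)$.

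Let $H_h:Y^h\to(Y^h)^*$ be the restriction of $H(\Psi)$, and consider

$$\xi\longmapsto\xi-H_h^{-1}F(\tilde\Psi+\xi).$$

By (4.5) and the local Lipschitz continuity of $H$, this map has Lipschitz constant at most $1/2$ on the ball of radius $2\rho$ in $Y^h$, for small $\rho$ and $h$. Its value at zero is $O(\varepsilon_h(\Psi))$. The contraction principle gives existence, local uniqueness and $\|\Psi-\Psi^h\|\le C\varepsilon_h(\Psi)$. Subtracting (4.2) from its discrete version and using (A1) gives the pressure bounds.

The difference of the costs is

$$L(\nu,\Psi^h)-L(\nu,\Psi)=\langle F(\Psi),\Psi^h-\Psi\rangle+O(\varepsilon_h^2).$$

Let $e\in H^1(\Omega)$ extend $b^h-b$, with $\|e\|_1\le C\|b-b^h\|_{1/2,\Gamma}$. Apply (4.2) to $\Psi^h-\Psi-(e,0,0)$. Both $\operatorname{div}(u^h-u)$ and $\operatorname{div}(\mu^h-\mu)$ are orthogonal to $S^h$, so they contribute $O(\varepsilon_h^2)$. The terms containing $e$ contribute $O(\|e\|_1)$. This proves (4.4). ∎

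### 4.3. Error estimates

The following is our main result. The exceptional set in it depends neither on the viscosity nor on the finite element spaces.

**THEOREM 4.3:** *Let $f=f_*+\pi$, where $\pi$ lies outside the negligible set $\mathcal N$ of Theorem 3.3, and assume (A1)–(A3).*

*(i) For every $\nu>0$ and every optimal solution $\Psi$, the system (4.1) has, for small $h$, a unique solution $\Psi^h$ in a fixed neighbourhood of $\Psi$. It satisfies (4.3) and (4.4).*

*(ii) Let $\Lambda\subset(0,\infty)$ be any compact interval. All global optimal solutions with $\nu\in\Lambda$ lie in a finite union $\mathcal C$ of compact smooth branches of nonsingular solutions. The conclusions of (i) hold uniformly on $\mathcal C$, and*

$$\delta_h:=\max_{\mathcal C}\varepsilon_h^2+\|b-b^h\|_{1/2,\Gamma}\longrightarrow0 .$$

*(iii) The set $\mathcal C$ and constants $h_0,C$ can be chosen so that the following holds for all $h\le h_0$ and $\nu\in\Lambda$. The discrete problem has a global minimizer. Each such minimizer, with its multiplier, is the approximation $\Psi^h$ of some $(\nu,\Psi)\in\mathcal C$ whose cost exceeds the exact minimum by at most $C\delta_h$. If $\operatorname{dist}(\nu,\Sigma)>C\delta_h$, with $\Sigma$ the locally finite set of Corollary 3.4, then the discrete global minimizer is unique and $\Psi$ is the global optimal solution.*

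*Proof:* Part (i) follows from Theorem 3.3(ii) and Proposition 4.2.

For (ii) and (iii), it suffices by compactness to work near one $\nu_0\in\Lambda$. Take the interval $I$ and the branches $\Psi_i(\nu)$ of Corollary 3.4. Proposition 4.2 gives approximations $\Psi_i^h(\nu)$ with uniform constants, which proves (ii). In particular, the discrete admissible set is nonempty. Since $\mathcal K$ is coercive, discrete global minimizers exist.

We claim that, after shrinking $I$ and $h_0$, each of them is one of the $\Psi_i^h(\nu)$. Otherwise there are $\nu_n\to\nu_0$, $h_n\to0$ and discrete global minimizers $(u_n,g_n)$ that are not of this form.

Comparison with $\Psi_1^{h_n}(\nu_n)$ shows that the upper limit of their costs is at most the exact minimum at $\nu_0$. A subsequence therefore converges weakly. By Lemma 4.1 and the weak continuity of $c$, its limit is admissible. As in Proposition 2.3, the limit is a global optimal solution, say the one belonging to $\Psi_i(\nu_0)$, and the convergence is strong.

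Apply (4.5) at $\Psi_i(\nu_0)$ with $\xi=(0,0,\eta)$. By the strong convergence, for large $n$,

$$\sup_{0\neq(v,k)\in X^{h_n}}\frac{\langle A'_{\nu_n}(u_n)v,\eta\rangle}{\|(v,k,0)\|}\ge\frac{c_1}2\|\eta\|_1\qquad\forall\eta\in V^{h_n}. \tag{4.6}$$

Thus $(u_n,g_n)$ has a unique multiplier $\mu_n$. Subtract its adjoint equation from that of $\Psi_i^{h_n}(\nu_n)$ and use (4.6). This gives $\mu_n-\mu_i^{h_n}(\nu_n)\to0$. The uniqueness in Proposition 4.2 now yields $(u_n,g_n,\mu_n)=\Psi_i^{h_n}(\nu_n)$ for large $n$, a contradiction. The claim is proved.

Finally, let $\Psi_l^h(\nu)$ be a discrete global minimizer and $\Psi_i(\nu)$ an exact one. By discrete minimality and (4.4),

$$0\le\mathcal K_l(\nu)-\mathcal K_i(\nu)\le C\delta_h .$$

If $l\ne i$, then $\nu_0\in\Sigma$, and (3.13) gives $|\nu-\nu_0|\le C\delta_h$. This proves (iii). ∎

*Remark:* Under the order $m$ approximation and regularity assumptions of [13, Theorem 4.5], $\varepsilon_h=O(h^m)$. Then (4.3) gives the rate of that theorem, for generic $f$, without its nonsingularity hypothesis. If the regularity holds uniformly on $\mathcal C$ and $b^h=b$, the intervals around $\Sigma$ in (iii) have length $O(h^{2m})$.

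*Remark:* The estimate in [13] also includes the boundary stress $t$ and its adjoint counterpart. Suppose that the $L^2(\Gamma)$ projection onto $M^h|_\Gamma$ is uniformly bounded in $H^{1/2}(\Gamma)$, as it is on quasi-uniform meshes. The equations defining $t$ and $t^h$, with (4.3) and (A3), give $|(t-t^h,k)_\Gamma|\le C\varepsilon_h\|k\|_{1/2,\Gamma}$ for $k\in M^h|_\Gamma$. Hence

$$\|t-t^h\|_{-1/2,\Gamma}\le C\big(\varepsilon_h+\operatorname{dist}_{H^{-1/2}(\Gamma)}(t,M^h|_\Gamma)\big).$$

The adjoint stress is estimated in the same way.

## 5. THE TRACKING FUNCTIONAL

For (1.3), the force $f\in L^2(\Omega)$ is arbitrary and fixed; in particular, $f=0$ is allowed. Let $P\supset C_c^\infty(\omega)$ be a separable Hilbert space continuously embedded in $L^6(\Omega)$. Fix $u_*\in L^6(\Omega)$ and take $u_0=u_*+\pi$. Define $L,F,H,T$ with $\mathcal J$ in place of $\mathcal K$.

**THEOREM 5.1:** *For all $\pi$ outside a negligible subset of $P$, the conclusions of Theorem 3.3 and Corollary 3.4 hold for $\mathcal J$. Under (A1)–(A3), so do those of Theorem 4.3.*

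*Proof:* The particular form of $\mathcal K$ was used in three places.

**Boundedness and strong convergence.** Consider a sequence of exactly or discretely admissible fields with bounded cost, and with viscosities in a compact interval. Then $g_n$ is bounded in $H^1(\Gamma)$ and $u_n$ in $L^4(\Omega)$.

Choose solenoidal fields $\tilde u_n$ with the same traces as $u_n$ and bounded in $H^1$. In the discrete case choose them discretely solenoidal, using (A1) and (A3). Test the state equation with $u_n-\tilde u_n$. Since

$$|c(u_n,u_n,u_n-\tilde u_n)|\le C\|u_n\|_{L^4}\|u_n\|_1\|u_n-\tilde u_n\|_{L^4}\le C\|u_n\|_1,$$

the sequence is bounded in $H^1$. This is the argument of [13, Section 5].

Suppose next that the sequence converges weakly to $(u,g)$, and that the costs converge to the cost of the limit. Then $g_n\to g$ strongly. We can therefore choose $\tilde u_n\to u$ strongly; in the discrete case we use the construction of Lemma 4.1. The same test now gives $u_n-\tilde u_n\to0$ in $H^1$.

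**The principal part of $H$.** It is now

$$\nu\big[(w,v)_{1,\Gamma}-a(v,\eta)-a(w,\psi)\big],$$

and the remaining terms are compact. An element $w\in V^\perp$ minimizes $a(w,w)$ among the elements of $X$ with its trace. Hence $\|w\|_X\le C\|w\|_{1,\Gamma}$, and the principal part is coercive on $V^\perp$. On $V\times V$ it acts as $-\nu\begin{pmatrix}0&1\\1&0\end{pmatrix}$. It is therefore invertible. By (A1) and (A3), the same argument applies uniformly on $Y^h$.

**Properties (N1) and (N2).** Put $s=u-u_0$, so that $L_\pi\dot\pi=-\sum_j\int_\Omega s_j^3\dot\pi_j$.

If two solutions have the same $L_\pi$, their velocities agree in $\omega$. The difference of the velocities solves the state equation linearized at their mean, so it vanishes by Lemma 2.1. The multipliers then agree by Lemma 2.2. Thus (N2) holds for every $\pi$.

For (N1), write $\xi=(w,\eta)$ and $\alpha=(z,\zeta)$, and set

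$$q_j^1=s_j^2z_j+2s_jw_j^2,\qquad q_j^2=s_jz_j+w_j^2 .$$

For $l=1,2$, with unknown $y=(\nu,\Psi,\xi,\alpha)$ and $(\xi,\alpha)\ne0$, define

$$G^l=\big(F,\ H\xi,\ H\alpha+T(\xi,\xi),\ q^l|_\omega\big)\in(Y^*)^3\times L^2(\omega).$$

A violation of (N1) is a zero of $G^1$. The derivative of the first three components in $y$ is Fredholm, since in $(\Psi,\xi,\alpha)$ it is triangular with diagonal entries $H$. So Lemma 3.1 applies to both maps.

We claim that, at a zero of $G^l$ which is not of type (b),

$$\partial q_j^l/\partial s_j=0\quad\text{in }\omega,\qquad j=1,\dots,d. \tag{5.1}$$

Take $\dot\pi_n=\chi\sin(nx_1)e_j$ with $\chi\in C_c^\infty(\omega)$. Then $G^l_\pi\dot\pi_n$ is bounded. Its first three components are given by weakly null sequences in $L^2(\Omega)$, so they tend to zero in $Y^*$.

As in (3.9), there are a bounded sequence $\dot y_n$ and bounded finite-dimensional corrections $\varrho_n$ with $G^l_y\dot y_n+G^l_\pi(\dot\pi_n+\varrho_n)=0$. The first three equations and the Fredholm property make $\dot y_n$ precompact. The last equation then makes $(\partial q_j^l/\partial s_j)\chi\sin(nx_1)$ precompact in $L^2(\omega)$. This sequence is weakly null, so it tends to zero in norm, and (5.1) follows.

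For $l=1$, (5.1) says that $q^2=0$ in $\omega$. Thus every zero of $G^1$ is of type (b) or is a zero of $G^2$.

For $l=2$, (5.1) says that $z=0$ in $\omega$, and then $q^2=0$ gives $w=0$ in $\omega$. Lemma 2.1 and (2.4) give first $\xi=0$ and then $\alpha=0$, which is excluded. Thus every zero of $G^2$ is of type (b). By Lemma 3.1, (N1) holds outside a negligible set.

The proofs of Lemma 2.4, Theorem 3.3, Corollary 3.4 and the results of Section 4 use only these three facts and the smoothness and weak lower semicontinuity of the cost. They therefore apply to $\mathcal J$. ∎

## REFERENCES

[1] V. AGOSTINIANI, R. ROSSI and G. SAVARÉ, *On the transversality conditions and their genericity.* Rend. Circ. Mat. Palermo 64, 101–116, 2015. See also arXiv:2603.17458, Section 9.1.

[2] V. BOGACHEV, *Gaussian Measures.* American Mathematical Society, Providence, 1998.

[3] A. BRESSAN, M. MAZZOLA and K. T. NGUYEN, *Generic uniqueness and conjugate points for optimal control problems.* arXiv:2501.10572, 2025.

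[4] F. BREZZI, J. RAPPAZ and P.-A. RAVIART, *Finite-dimensional approximation of nonlinear problems. Part I: branches of nonsingular solutions.* Numer. Math. 36, 1–25, 1980.

[5] E. CASAS, M. MATEOS and J.-P. RAYMOND, *Error estimates for the numerical approximation of a distributed control problem for the steady-state Navier–Stokes equations.* SIAM J. Control Optim. 46, 952–982, 2007.

[6] C. FABRE and G. LEBEAU, *Prolongement unique des solutions de l'équation de Stokes.* Comm. Partial Differential Equations 21, 573–596, 1996.

[7] C. FOIAS and R. TEMAM, *Structure of the set of stationary solutions of the Navier–Stokes equations.* Comm. Pure Appl. Math. 30, 149–164, 1977.

[8] C. FOIAS and R. TEMAM, *Remarques sur les équations de Navier–Stokes stationnaires et les phénomènes successifs de bifurcation.* Ann. Scuola Norm. Sup. Pisa (4) 5, 29–63, 1978.

[9] F. FUICA and N. JORK, *Error estimates for an unregularized optimal control problem for the stationary Navier–Stokes equations.* arXiv:2605.01633, 2026.

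[10] G. P. GALDI, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems.* Second edition, Springer, New York, 2011.

[11] V. GIRAULT and P.-A. RAVIART, *Finite Element Methods for Navier–Stokes Equations.* Springer, Berlin, 1986.

[12] M. GUNZBURGER and L. HOU, *Finite-dimensional approximation of a class of constrained nonlinear optimal control problems.* SIAM J. Control Optim. 34, 1001–1043, 1996.

[13] M. GUNZBURGER, L. HOU and T. SVOBODNY, *Analysis and finite element approximation of optimal control problems for the stationary Navier–Stokes equations with Dirichlet controls.* RAIRO Modél. Math. Anal. Numér. 25, 711–748, 1991.

[14] D. HENRY, *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations.* Cambridge University Press, Cambridge, 2005.

[15] O. IMANUVILOV and J.-P. PUEL, *Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems.* C. R. Acad. Sci. Paris Sér. I 335, 33–38, 2002; Int. Math. Res. Not. 2003, no. 16, 883–913.

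[16] H. Th. JONGEN, P. JONKER and F. TWILT, *Critical sets in parametric optimization.* Math. Programming 34, 333–353, 1986.

[17] C.-L. LIN, G. UHLMANN and J.-N. WANG, *Asymptotic behavior of solutions of the stationary Navier–Stokes equations in an exterior domain.* arXiv:1008.3953, 2010.

[18] G. MOORE and A. SPENCE, *The calculation of turning points of nonlinear equations.* SIAM J. Numer. Anal. 17, 567–576, 1980.

[19] L. R. SCOTT and S. ZHANG, *Finite element interpolation of nonsmooth functions satisfying boundary conditions.* Math. Comp. 54, 483–493, 1990.

[20] S. SMALE, *An infinite dimensional version of Sard's theorem.* Amer. J. Math. 87, 861–866, 1965.

[21] J. SPINGARN and R. T. ROCKAFELLAR, *The generic nature of optimality conditions in nonlinear programming.* Math. Oper. Res. 4, 425–430, 1979.
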